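\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\def\eps{\epsilon}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\F{\mathcal{F}}
\newenvironment{pf}{\par\noindent{\bf Proof}.\ }{\hfill$\Box$\par\medskip}

\title{A short convergence proof for a derivative-free method in mixed integer multiobjective nonsmooth optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider DFMOINT, the linesearch method of Liuzzi and Lucidi for constrained multiobjective black-box problems with continuous and integer variables, and give a short proof of its convergence to Pareto stationary points. One inequality describes both successful and unsuccessful continuous searches, and it is needed only along directions on which the projection is inactive. The only results quoted are the basic properties of the Clarke derivative and the minimax theorem. The original statement omits three conditions that its proof uses. We prove the full conclusion under these conditions, and show by examples that it is false if any one of them is dropped.
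\end{abstract}

{\bf AMS} 90C29, 90C11, 90C56, 49J52

\section{Introduction}

Design problems based on simulation often have several conflicting objectives, some integer variables, and no derivatives. They can be written as
\begin{equation}\label{prob}
\begin{array}{ll}
\min & F(x)=(f_1(x),\dots,f_q(x))^\top\\
s.t. & g_j(x)\le 0,\quad j=1,\dots,m,\\
& x\in\Omega=\{x\in X:\ x_i\in\mathbb{Z},\ i\in I^z\}.
\end{array}
\end{equation}
Here $X=\prod_{i=1}^n[l_i,u_i]$ with $l_i<u_i$, the indices are split into nonempty sets $I^c$ and $I^z$, and the bounds are integer on $I^z$. The set $\Omega$ is compact, and $\F$ denotes the feasible set.

Direct Multisearch \cite{DMS} and the linesearch method DFMO \cite{DFMO} treat continuous problems by updating a list of nondominated points. DFMO takes its dense directions and exact penalty from \cite{DFN}. For a single objective, these tools are combined in \cite{GLLR} with primitive directions for the integer variables. Liuzzi and Lucidi \cite{LL} join the two lines of work in the algorithm DFMOINT. Their main result \cite[Proposition 4.7]{LL} is that, for a small penalty parameter, suitable limit points of the lists are Pareto stationary for (\ref{prob}).

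Theirs is the only proof we know. It refers to \cite[Propositions 3.7, 3.16, 3.19 and Lemma 3.15]{DFMO} for the continuous variables. It passes from Clarke--Jahn to Clarke stationarity, proves exactness of the penalty by extracting convergent subgradients and weights, and has a separate argument for the decay of the discrete tolerances. Our aim is to replace all of this, including the part quoted from \cite{DFMO}, by three short propositions and a passage to the limit. The savings are the following.
\begin{itemize}
\item[-] Every continuous search along a linked sequence yields two small steps $a<b$ between which a merit function fails to decrease. An unsuccessful search is the case $a=0$, so one limit argument covers all iterations.
\item[-] Only directions pointing strictly into the box are examined. We need neither the Clarke--Jahn derivative nor lemmas on projected steps such as \cite[Lemma 2.6]{DFN} and \cite[Lemma 3.15]{DFMO}.
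\item[-] One bound on the directional derivative of the penalty function gives both feasibility and the multipliers.
\end{itemize}

Several ingredients are borrowed. Working with interior directions and concluding by continuity is the hypertangent argument of Audet and Dennis \cite{MADS}, also used in \cite{DMS}. Comparing a rejected point with the point that generated it is standard in Direct Multisearch (see \cite[Proposition 3.18]{SC}). Our proof that the steps vanish is a packing form of the volume argument of \cite{DMS,CDGR,LL25}; a similar separation argument in the space of variables appears in \cite{ADS}. The compactness argument for the penalty threshold follows the plan of \cite[Proposition 3.1]{LL}.

As printed, \cite[Proposition 4.7]{LL} is false. Its proof uses three conditions missing from its statement:
\begin{itemize}
\item[-] the continuous directions are dense along the chosen subsequence;
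\item[-] every primitive direction feasible at the limit point is eventually generated;
\item[-] along the subsequence, the discrete tolerance is reduced only after all discrete searches from the current point have failed.
\end{itemize}
Theorem \ref{main} proves the full conclusion under these conditions, for the unmodified algorithm and with a penalty threshold that depends only on the problem. Without the third condition it still gives feasibility, the multipliers, and weak Pareto optimality in the discrete neighborhood. Section \ref{sec:ex} shows that none of the three can be omitted.

\subsection{Notations and preliminary material}

For vectors, $u<v$ and $u\leqq v$ are meant componentwise, and $u\le v$ means that $u\leqq v$ and $u\ne v$. Thus $u\not<v$ says that $u_i\ge v_i$ for some $i$, a relation preserved under limits. We write $\one$ for the vector of ones, $a^+=\max\{0,a\}$, and $[x]$ for the projection of $x$ onto $X$.

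Let $V=\{s\in\R^n: s_i=0,\ i\in I^z\}$. A sequence $\{s_k\}_K$ of unit vectors of $V$ is \emph{dense} if every unit vector of $V$ is the limit of one of its subsequences.

\begin{ass}[Lipschitz continuity]\label{lip}
There is $\Lambda$ such that $|h(x)-h(y)|\le\Lambda\|x-y\|$ whenever $x-y\in V$ and $h$ is one of the $f_i$ or $g_j$.
\end{ass}

This assumption is in force throughout. For any $h$ with this property and $s\in V$, let
\[
h^{Cl}(x;s)=\limsup_{y\to x,\ y-x\in V,\ t\downarrow0}\frac{h(y+ts)-h(y)}{t},
\]
and let $\partial_ch(x)=\{v\in V: v^\top s\le h^{Cl}(x;s)\text{ for all }s\in V\}$. We quote two classical facts.
\begin{itemize}
\item[-] \cite[Propositions 2.1.1, 2.1.2]{Clarke} The function $h^{Cl}(x;s)$ is at most $\Lambda\|s\|$, is continuous and positively homogeneous in $s$, and is upper semicontinuous in the continuous components of $x$. The set $\partial_ch(x)$ is nonempty, convex and compact, and $h^{Cl}(x;s)=\max\{v^\top s: v\in\partial_ch(x)\}$.
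\item[-] \cite[Corollary 37.3.2]{Rock} If $A,B\subset\R^n$ are nonempty, convex and compact, then $\max_{v\in A}\min_{s\in B}v^\top s=\min_{s\in B}\max_{v\in A}v^\top s$.
\end{itemize}

The feasible continuous and primitive directions at $x\in\Omega$ are
\begin{align*}
D^c(x)&=\{s\in V:\ s_i\ge0\text{ if }x_i=l_i,\ \ s_i\le0\text{ if }x_i=u_i\},\\
D^z(x)&=\{d\in\mathbb{Z}^n:\ d_i=0\text{ for }i\in I^c,\ \gcd(d)=1,\ x+d\in\Omega\}.
\end{align*}
We put $\bar D=\bigcup_{x\in\Omega}D^z(x)$. The discrete neighborhood of $x$ is $\mathcal{B}^z(x)=x+D^z(x)$.

\begin{definition}[Stationarity \cite{LL}]
A point $x\in\F$ is \emph{Pareto--Clarke stationary w.r.t.\ the continuous variables} if there are $\sigma_i\ge0$, not all zero, $\lambda_j\ge0$ with $\lambda_jg_j(x)=0$, and
\[
v\in\sum_{i=1}^q\sigma_i\partial_cf_i(x)+\sum_{j=1}^m\lambda_j\partial_cg_j(x)
\]
such that $v^\top s\ge0$ for all $s\in D^c(x)$. It is \emph{Pareto stationary} if, in addition, no $y\in\mathcal{B}^z(x)\cap\F$ satisfies $F(y)\le F(x)$.
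\end{definition}

\section{The bound constrained case}

We begin with the limit argument for the continuous variables, which involves only the bounds.

\begin{proposition}\label{box}
Let $G:\R^n\to\R^q$ be Lipschitz continuous w.r.t.\ the continuous variables, and let $\gamma>0$. For $k\in K$, let $x_k\in\Omega$ converge to $\bar x$, let $\{s_k\}_K$ be dense, and put
\[
\varphi_k(t)=G([x_k+ts_k])+\gamma t^2\one .
\]
Suppose that there are numbers $0\le a_k<b_k$ such that
\begin{equation}\label{pair}
b_k\to0\qquad\text{and}\qquad\varphi_k(b_k)\not<\varphi_k(a_k).
\end{equation}
Then $\max_iG_i^{Cl}(\bar x;s)\ge0$ for all $s\in D^c(\bar x)$.
\end{proposition}

\begin{pf}
By continuity and homogeneity in $s$, we may assume that $\|s\|=1$ and that no continuous component of $s$ is zero. Pass to a subsequence along which $s_k\to s$, $x_k-\bar x\in V$, and one component $i$ witnesses (\ref{pair}).

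For large $k$, the direction $s_k$ points away from every bound on a continuous variable that is active at $\bar x$, and the inactive bounds are farther than $b_k$ from $x_k$. Hence $[x_k+ts_k]=x_k+ts_k$ for $0\le t\le b_k$. With $y_k=x_k+a_ks_k$, $t_k=b_k-a_k$ and a Lipschitz constant $\Lambda_G$, relation (\ref{pair}) gives
\[
\frac{G_i(y_k+t_ks)-G_i(y_k)}{t_k}\ \ge\ -\gamma(a_k+b_k)-\Lambda_G\|s_k-s\|\ \to\ 0 .
\]
Since $y_k\to\bar x$ and $t_k\to0$, we obtain $G_i^{Cl}(\bar x;s)\ge0$.
\end{pf}

\section{The penalty approach}

For $\eps>0$ let
\[
P(x)=\sum_{j=1}^mg_j(x)^+,\qquad Z(x)=F(x)+\frac1\eps P(x)\one .
\]
We use the constraint qualification of \cite{LL}.

\begin{ass}[EMFCQ]\label{cq}
At every $x\in\Omega$ that is not interior to $\F$ relative to $\Omega$, at least one of the following holds:
\begin{itemize}
\item[(i)] some $s\in D^c(x)$ satisfies $v^\top s<0$ for all $v\in\partial_cg_j(x)$ and all $j$ with $g_j(x)\ge0$;
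\item[(ii)] some $d\in D^z(x)$ satisfies $P(x+d)<P(x)$.
\end{itemize}
\end{ass}

The algorithm will deliver points $x\in\Omega$ such that
\begin{align}
\max_iZ_i^{Cl}(x;s)&\ge0&&\text{for all }s\in D^c(x),\label{C}\\
Z(x+d)&\not<Z(x)&&\text{for all }d\in D^z(x).\label{D}
\end{align}

\begin{proposition}\label{pen}
\begin{itemize}
\item[(a)] For any $\eps>0$, a feasible point satisfying (\ref{C}) is Pareto--Clarke stationary w.r.t.\ the continuous variables.
\item[(b)] Under Assumption \ref{cq} there is $\eps^\star>0$ such that, for $\eps\in(0,\eps^\star]$, every $x\in\Omega$ satisfying (\ref{C}) and (\ref{D}) is feasible.
\end{itemize}
\end{proposition}

\begin{pf}
Near $x$ in $x+V$, the function $g_j^+$ equals $g_j$ if $g_j(x)>0$ and vanishes if $g_j(x)<0$. Using $a^+-b^+\le(a-b)^+$ for the remaining indices, we get
\begin{equation}\label{bound}
Z_i^{Cl}(x;s)\le f_i^{Cl}(x;s)+\frac1\eps\sum_{g_j(x)>0}g_j^{Cl}(x;s)+\frac1\eps\sum_{g_j(x)=0}g_j^{Cl}(x;s)^+ .
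\end{equation}

\underline{Point (a)}. The first sum in (\ref{bound}) is empty. The maximum over $i$ of the right-hand side is therefore $\max_{v\in A}v^\top s$, where $A$ is the compact convex set
\[
A=\mathrm{conv}\Big(\bigcup_i\partial_cf_i(x)\Big)+\sum_{g_j(x)=0}[0,1/\eps]\,\partial_cg_j(x).
\]
By (\ref{C}), this maximum is nonnegative on $B=\{s\in D^c(x):\|s\|\le1\}$. The minimax theorem gives $v\in A$ with $v^\top s\ge0$ on $B$, and hence on $D^c(x)$. Since each $\partial_cf_i(x)$ is convex, $v$ has the required form, with $\sum_i\sigma_i=1$.

\underline{Point (b)}. Otherwise there are $\eps_k\to0$ and infeasible points $x_k\in\Omega$ satisfying (\ref{C}) and (\ref{D}) with $\eps=\eps_k$. We may assume that $x_k\to x$, and Assumption \ref{cq} applies at $x$. For large $k$ we have $x_k-x\in V$, $D^c(x)\subseteq D^c(x_k)$ and $D^z(x)=D^z(x_k)$, and $g_j(x_k)\ge0$ implies $g_j(x)\ge0$.

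If (i) holds at $x$, upper semicontinuity gives $\eta>0$ such that, for large $k$, $g_j^{Cl}(x_k;s)\le-\eta$ whenever $g_j(x_k)\ge0$. In (\ref{bound}) at $x_k$, the second sum is then zero and the first is nonempty. Hence $Z_i^{Cl}(x_k;s)\le\Lambda\|s\|-\eta/\eps_k$ for every $i$, which contradicts (\ref{C}) for large $k$.

If (ii) holds at $x$, then $P(x_k+d)-P(x_k)$ has a negative limit. Since $F$ is bounded on $\Omega$ and $\eps_k\to0$, we get $Z(x_k+d)<Z(x_k)$ for large $k$, which contradicts (\ref{D}).
\end{pf}

\section{The algorithm}

We restate DFMOINT \cite[Algorithms 1--4]{LL}. Its data are $\eps,\gamma>0$, $\theta,\delta\in(0,1)$, unit vectors $s_k\in V$, and a set $D_0\subseteq\bar D$. A \emph{list} is a nonempty finite set of tuples. A tuple consists of a point of $\Omega$, a continuous stepsize $\alpha>0$, a positive integer stepsize for each direction in $D_k$, and a tolerance $\xi>0$. All stepsizes in the initial list $L_0$ equal $1$.

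A list is \emph{nondominated} if no two of its points satisfy $Z(w)\le Z(w')$. To \emph{insert} $y$ means to add a tuple with point $y$ and delete all tuples whose points $w$ satisfy $Z(y)\le Z(w)$. The new tuple records the step that produced it as the corresponding stepsize, and inherits its other parameters from the tuple being explored. Iteration $k$ turns $L_k$ into $L_{k+1}$ as follows.

\paragraph{Phase 1 (Projected Expansion).}
For each tuple of $L_k$, with point $x$ and stepsize $\alpha$, let
\[
\varphi(t)=Z([x+ts_k])+\gamma t^2\one .
\]
Call $t$ \emph{acceptable} if $\varphi(t)\not>Z(w)$ for every point $w$ of the current list. If $\alpha$ is not acceptable, replace it by $\theta\alpha$, provided that the tuple is still in the list. If it is acceptable, set $t=\alpha$ and repeat the following round:
\begin{enumerate}
\item if $\varphi(t/\delta)\not<\varphi(t)$, insert $[x+ts_k]$;
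\item if $t/\delta$ is acceptable, replace $t$ by $t/\delta$; otherwise stop.
\end{enumerate}

\paragraph{Phase 2.A.}
For each tuple present at the end of Phase 1, with point $y$ and tolerance $\xi$, run the Discrete Search along the directions of $D_k$, in any order, until they are exhausted or the set of points of the list changes. If this set has not changed, all integer stepsizes of the tuple were $1$, and the tuple is still in the list, replace $\xi$ by $\theta\xi$.

\paragraph{Discrete Search along $d$.}
Let $\bar t$ be the largest step with $y+\bar td\in\Omega$, and let $t$ be the smaller of $\bar t$ and the stepsize along $d$. The search \emph{fails} if $t=0$ or $Z(y+td)>Z(y)-\xi\one$. In that case the stepsize along $d$ is halved and rounded down, but kept at least $1$. Otherwise repeat the following round:\footnote{In \cite{LL}, $\beta$ is printed with twice the initial stepsize in place of $2t$. Everything below holds for either rule.}
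\begin{enumerate}
\item set $\beta=\min\{\bar t,2t\}$; if $Z(y+\beta d)\not<Z(y+td)-\xi\one$, insert $y+td$;
\item if $\beta=\bar t$, insert $y+\beta d$ and stop;
\item if $Z(y+\beta d)>Z(w)-\xi\one$ for some point $w$ of the list, stop; otherwise replace $t$ by $\beta$.
\end{enumerate}

\paragraph{Phase 2.B.}
If Phase 2.A has reduced every tolerance and left the list otherwise unchanged, and $D_k\ne\bar D$, choose $D_k\subset D_{k+1}\subseteq\bar D$ and give the new directions stepsize $1$. Otherwise set $D_{k+1}=D_k$.

\subsection{Convergence analysis}

A point leaves the list only when a point that dominates it is inserted. Hence:
\begin{equation}\label{mono}
\text{once $y$ is in the list, every later list has a point $w$ with $Z(w)\leqq Z(y)$.}
\end{equation}

\begin{definition}[Linked sequence]
A \emph{successor} of a tuple in Phase 1 or Phase 2 is a tuple present at the end of that phase which is either the same tuple, with its parameters updated, or one inserted by a search from it. A \emph{linked sequence} is a sequence of tuples, one from each $L_k$, obtained by passing to a successor in each phase. We denote their points, continuous stepsizes and tolerances by $x_k$, $\alpha_k$ and $\xi_k$.
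\end{definition}

\begin{proposition}\label{steps}
A Projected Expansion whose initial step is acceptable stops after finitely many rounds and inserts at least one point. Let $\tau_k$ be the largest step with which a point is inserted in Phase 1 of iteration $k$, with $\tau_k=0$ if there is none. Then $\tau_k\to0$, and $\alpha_k\to0$ along every linked sequence.
\end{proposition}

\begin{pf}
Since $Z$ is bounded on $\Omega$, large steps are not acceptable, so the expansion stops. Every round starts with an acceptable $t$. If the round inserts nothing, then $\varphi(t/\delta)<\varphi(t)$, so $t/\delta$ is acceptable too. Hence the last round inserts a point.

Suppose that $\tau_k\ge c>0$ for infinitely many $k$, and let $y_k$ be a point inserted with step $\tau_k$. For two such indices $h<k$, acceptability of $\tau_k$ and (\ref{mono}) give an $i$ with $Z_i(y_k)+\gamma c^2\le Z_i(y_h)$. The bounded set $Z(\Omega)$ would then contain infinitely many points at mutual distance at least $\gamma c^2$. Therefore $\tau_k\to0$.

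If $\alpha_k$ is acceptable, then $\alpha_k\le\tau_k$ by the first paragraph. So in all cases $\alpha_{k+1}\le\max\{\theta\alpha_k,\tau_k\}$, which gives $\alpha_k\to0$.
\end{pf}

For a linked sequence let $H=\{k:\xi_{k+1}<\xi_k\}$, as in \cite{LL}. Let $H_0$ consist of those $k\in H$ at which all the Discrete Searches from the tuple concerned fail. The proof in \cite{LL} treats $H$ and $H_0$ as the same set. They can differ, because a search that does not fail may insert a point that is already in the list.

\begin{theorem}\label{main}
Let Assumptions \ref{lip} and \ref{cq} hold. There is $\eps^\star>0$, depending only on Problem (\ref{prob}), such that the following holds for all $\eps\in(0,\eps^\star]$. Let $\{L_k\}$ be a sequence of nondominated lists produced by DFMOINT. Consider a linked sequence and an index set $K$ such that $\{x_k\}_K$ converges to $\bar x$ and $\{s_k\}_K$ is dense.
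\begin{itemize}
\item[(a)] If $\bar x$ is feasible, it is Pareto--Clarke stationary w.r.t.\ the continuous variables.
\item[(b)] If $K\subseteq H$ and $D^z(\bar x)\subseteq\bigcup_kD_k$, then $\bar x$ is feasible, and no $y\in\mathcal{B}^z(\bar x)\cap\F$ satisfies $F(y)<F(\bar x)$.
\item[(c)] If moreover $K\cap H_0$ is infinite, then $F(\bar x)\leqq F(y)$ for all $y\in\mathcal{B}^z(\bar x)\cap\F$, and $\bar x$ is Pareto stationary for Problem (\ref{prob}).
\end{itemize}
\end{theorem}

\begin{pf}
Take $\eps^\star$ from Proposition \ref{pen}.

\underline{Point (a)}. Let $\varphi_k$ be the function $\varphi$ of the $k$-th tuple. We check (\ref{pair}). If $\alpha_k$ is acceptable, a point is inserted with some step $t\le\tau_k$, and we take $(a_k,b_k)=(t,t/\delta)$.

Otherwise we take $(a_k,b_k)=(0,\alpha_k)$. In this case the current list has a point $w$ with $Z(w)<\varphi_k(\alpha_k)$. It also contains $x_k$, since the tuple has a successor. The list stays nondominated during Phase 1, because a point with an acceptable step is not dominated by any point of the list. Thus $Z(w)\not<Z(x_k)=\varphi_k(0)$, and so $\varphi_k(\alpha_k)\not<\varphi_k(0)$.

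By Proposition \ref{steps}, $b_k\to0$. Proposition \ref{box} with $G=Z$ shows that $\bar x$ satisfies (\ref{C}), and Proposition \ref{pen}(a) applies.

\underline{Point (b)}. The tolerance never increases and is multiplied by $\theta$ at every $k\in K$, so $\xi_k\to0$. For $k\in K$ the linked sequence does not move in Phase 2. Hence $\|x_{k+1}-x_k\|\le\tau_k$, and $x_{k+1}\to\bar x$ along $K$.

Fix $d\in D^z(\bar x)$. For large $k\in K$, a Discrete Search along $d$ starts from $y=x_{k+1}$ with $t=1$. We claim that $L_{k+1}$ has a point $w$ with
\begin{equation}\label{witness}
Z(w)<Z(y+d)+\xi_k\one .
\end{equation}
If the search fails, take $w=y$. Otherwise, up to the first insertion, every round starts with $Z(y+td)\leqq Z(y+d)$, so an insertion at step 1 supplies $w$. If step 1 never inserts, the last round has $Z(y+\beta d)<Z(y+d)$, and step 2 or step 3 supplies $w$. The claim follows from (\ref{mono}).

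Since $y$ belongs to the nondominated list $L_{k+1}$, (\ref{witness}) gives
\[
Z(x_{k+1}+d)+\xi_k\one\not<Z(x_{k+1}).
\]
In the limit, $\bar x$ satisfies (\ref{D}). It also satisfies (\ref{C}), so it is feasible by Proposition \ref{pen}(b). The remaining assertion follows from (\ref{D}), because $Z=F$ on $\F$.

\underline{Point (c)}. For large $k\in K\cap H_0$, (\ref{witness}) holds with $w=y=x_{k+1}$. In the limit, $Z(\bar x)\leqq Z(\bar x+d)$. Together with (a) and (b), this concludes the proof.
\end{pf}

Point (c) is \cite[Proposition 4.7]{LL} with the three conditions listed in the Introduction. Nondominance of the lists is part of the statement there too.

Point (a) corresponds to \cite[Proposition 4.5]{LL}, which also asserts feasibility for arbitrary $K$. That assertion holds if alternative (i) of Assumption \ref{cq} is always available, since the proof of Proposition \ref{pen}(b) then makes no use of (\ref{D}). It also holds, with a possibly smaller threshold, if some list has a feasible point $w$. Indeed, (\ref{mono}) and nondominance then give $Z(w)\not<Z(\bar x)$, so $P(\bar x)\le2\eps\max_\Omega\|F\|_\infty$. This bound can replace (\ref{D}) in that proof, because it forces $P(x)=0$ and so excludes alternative (ii). In general the assertion is false, as the next section shows.

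\section{Examples}\label{sec:ex}

The examples concern the pseudocode of \cite{LL}, not its software implementation. Each has one continuous variable $r$ and one constraint $g$. We take $\theta=\delta=1/2$, $\gamma=1/9$ and initial tolerances $1$. The functions are given on $\Omega$, and any extension satisfying Assumption \ref{lip} may be used. In each example Assumption \ref{cq} holds, the lists $L_k$ are nondominated, and the run does not depend on $\eps$.

\paragraph{Density is needed.}
Let $\Omega=[0,1]\times\{0,1\}$, $F(r,z)=(r,r)$, $g=-1$ and $D_0=\bar D$. Start from $(1,0)$ and let every $s_k$ increase $r$. All searches fail, so every iteration belongs to $H_0$. The limit $(1,0)$ is not stationary.

\paragraph{The primitive directions must be explored.}
Let $\Omega=[0,1]\times\{0,1\}^3$, let $s_k$ alternate in sign, and let $F$ and $g$ depend only on the integer variables. Put $g=1$ at the five vertices
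\[
\begin{array}{c|ccccc}
z& z^0=000& z^1=100& z^2=101& z^3=010& z^4=001\\\hline
F&(3,3)&(0,4)&(1,2)&(4,0)&(2,1)
\end{array}
\]
and put $g=-1$, $F=0$ at the other three. Any two vertices differ by a primitive direction, so alternative (ii) holds at every infeasible point. Start from $z^1,\dots,z^4$ with $r=0$, and always process them in this order. Phase 1 only halves the continuous stepsizes.

First let $D_0=\bar D$, and let the first directions tried be
\[
z^1\to z^0,\qquad z^2\to z^4,\qquad z^3\to z^0,\qquad z^4\to z^2 .
\]
Each move lowers one objective by $1$, so its target is inserted. The moves alternately add and delete $z^0$. Each therefore changes the set of points, and no other direction is tried. Every $L_k$ consists of the same four infeasible points, with tolerance $1$. This contradicts the feasibility assertion of \cite[Proposition 4.5]{LL}. It also contradicts the claim of \cite[Proposition 4.6]{LL} that $\xi_k\to0$ along every linked sequence, which we have not used.

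Next let $D_0$ contain only the direction with integer part $(-1,0,0)$. The first two moves occur as before, so the tolerance of $z^1$ is never reduced and $D_k=D_0$ for all $k$. The search from $z^3$ always fails. For the constant linked sequence at $z^3$, every iteration belongs to $H_0$, and yet the limit is infeasible. Thus the condition $D^z(\bar x)\subseteq\bigcup_kD_k$ cannot be removed from (b) or (c).

\paragraph{$H$ cannot replace $H_0$ in (c).}
Let $\Omega=[-2,2]\times\{0,1\}$, $g=-1$, $D_0=\bar D$ and
\[
F(r,z)=(|r|+zr^2,\,-z),\qquad r_h=\tfrac23\left(-\tfrac12\right)^h .
\]
Start from $(r_0,0)$ and $(r_0,1)$, and take $s_{2h}=s_{2h+1}=(-\mathrm{sign}\,r_h,\,0)$, which is a dense sequence. We show by induction that the points of $L_{2h}$ are $(r_h,0)$ and $(r_h,1)$, with continuous stepsize $\alpha=2^{-h}$.

At iteration $2h$ the trial step leads from $|r_h|=2\alpha/3$ to $|r_{h+1}|=\alpha/3$, and
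\[
\varphi(\alpha)=\big(\alpha/3+(1+z)\alpha^2/9,\ -z+\alpha^2/9\big).
\]
The first component is below $f_1$ at both old points. Moreover $\varphi(\alpha)\not>F(r_{h+1},1-z)$. So the step is acceptable for the first tuple processed with each value of $z$. The doubled step reaches $|r|=4\alpha/3$ and is rejected, and the two new points replace the old ones. At iteration $2h+1$ the trial step again reaches $|r|=4\alpha/3$, and $\alpha$ is halved.

In Phase 2 of both iterations, every tolerance lies in $[2^{-2h-1},1]$ and so exceeds $r_{h+1}^2=4^{-h}/9$. Hence the searches from $z=1$ fail. The search from $(r_{h+1},0)$ towards $z=1$ does not fail, but it inserts a point that is already present. The set of points is unchanged, which completes the induction, and the tolerance at $z=0$ is reduced.

For the linked sequence with $z=0$, every iteration therefore belongs to $H$. Its limit $(0,0)$ is dominated by a discrete neighbor, since $F(0,1)=(0,-1)\le(0,0)=F(0,0)$.

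\section{Conclusions}

We have derived the convergence of DFMOINT from three facts. Accepted steps vanish because the set of penalty values is bounded. Each continuous search along a linked sequence gives a short interval on which some component of $\varphi$ does not decrease. The bound (\ref{bound}) turns the limiting inequalities into feasibility and multipliers.

The full conclusion of \cite[Proposition 4.7]{LL} follows under the conditions that its original proof uses, and none of them can be dropped. If tolerances are also reduced after reinsertions, feasibility and the multipliers persist, but Pareto optimality in the discrete neighborhood may hold only in the weak sense.

\end{document}
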